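# CONCAVE SHRINKAGE MAPPINGS AND THE STABLE FIXED POINTS OF ADMM: A SHARP GAUSSIAN THRESHOLD FOR VERY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shrinkage mapping can be designed first, and its penalty function recovered afterward. We determine how far this freedom can reduce the number of measurements at which the true signal is a stable limit of the alternating direction method of multipliers (ADMM), while every spurious fixed point is unstable. The measurements are noiseless and Gaussian. The signal has $k$ nonzero entries of comparable size out of $n$, with $\log n\ll k=n^{o(1)}$. For any fixed $\eta\in(0,1)$, an explicit new shrinkage succeeds with $k+(1+\eta)\sqrt{8k\log n}$ measurements, although the signal does not then minimize the induced penalty. With $k+(1-\eta)\sqrt{8k\log n}$ measurements and nonzero entries $\pm1$, every continuous shrinkage with a convex, nonincreasing, differentiable bias fails, even one chosen after seeing the matrix. We prove larger lower bounds for $p$-shrinkage and smooth hard thresholding. Stability is assessed where the iteration is differentiable, and convergence from an arbitrary start is not asserted.

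***Index Terms***— Compressive sensing, shrinkage, nonconvex optimization, ADMM, stability, random matrices

## 1. INTRODUCTION

A sparse vector $\mathbf x_0\in\mathbb R^n$ is commonly sought from $m$ measurements $\mathbf y=A\mathbf x_0$ by solving

$$\min_{\mathbf w}G(\mathbf w)\quad\text{subject to }A\mathbf w=\mathbf y.\tag{1}$$

Splitting algorithms use $G$ only through its proximal mapping. Chartrand [1] showed that a broad class of shrinkage mappings $S(\mathbf z)_i=s(|z_i|)\operatorname{sign}(z_i)$ are proximal mappings of sparsity-promoting penalties, so that $s$ can be designed directly. With a smooth version of hard thresholding inside ADMM, he reconstructed a phantom from a third of the data needed by the $\ell^1$ norm. This raises the question of what the best shrinkage can do.

Let $P$ be the orthogonal projection onto the row space of $A$, and let $Q=I-P$. We study the iteration

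$$\mathbf z^{t+1}=F(\mathbf z^t),\qquad F(\mathbf z)=\mathbf z-\omega\big[P(S(\mathbf z)-\mathbf x_0)+Q(\mathbf z-S(\mathbf z))\big],\tag{2}$$

with estimates $\mathbf w^t=S(\mathbf z^t)$ and relaxation parameter $\omega\in(0,2)$. The vector $P\mathbf x_0$ is computable from $\mathbf y$. For $\omega=1$, this is ADMM for (1) with exact projection onto the constraint, and $\mathbf z^t-\mathbf w^t$ is the scaled multiplier. A point $\mathbf z$ is fixed exactly when

$$A\,S(\mathbf z)=\mathbf y\quad\text{and}\quad \mathbf z-S(\mathbf z)=A^T\boldsymbol\nu\ \text{ for some }\boldsymbol\nu.\tag{3}$$

We call a fixed point *spurious* if $S(\mathbf z)\ne\mathbf x_0$.

With Gaussian measurements and $\log n\ll k=n^{o(1)}$, soft thresholding needs about $2k\log n$ measurements to be free of spurious fixed points [3]. A nonconvex penalty can make $\mathbf x_0$ a local minimizer with far fewer, but every other local minimizer also gives a fixed point.

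Such a fixed point need not attract, however. A slope $s'$ slightly above one makes (2) repel solutions whose supports are badly conditioned. We show in Sec. 2 that this effect can destabilize all spurious fixed points while sparing $\mathbf x_0$, using only $k+o(k)$ measurements. For shrinkages that are concave above their threshold, we find the exact size of the $o(k)$ term. Sec. 3 shows that the nonconvex examples of [1] fall short of it.

### 1.1. Relation to Prior Work

Woodworth and Chartrand [2] proved that the global minimizer of (1) is $\mathbf x_0$ for $p$-shrinkage and firm thresholding, when $A$ is generic, $m\ge2k$, and the parameters are suitably chosen in terms of $A$ and $\mathbf y$. Cartis and Thompson [4] gave conditions under which iterative hard thresholding has a unique fixed point. Replica calculations for the log-sum penalty [5] suggest that exact recovery can be locally stable for message passing down to $m\approx k$, but is then accompanied by a spurious metastable state.

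Iteration (2) is the Douglas–Rachford method. Its unwanted fixed points in sparse feasibility problems are described in [6], and its linearization for convex penalties in [7, 8]. Our Lemma 1 extends that kind of calculation to slopes above one. A cycle for a nonconvex penalty appears in [9]. Convergence of nonconvex ADMM to stationary points, under a regularity condition and for sufficiently large penalty parameters, is proved in [10].

The passage from instability to almost sure avoidance is standard for strict saddles [11–13], and we take the use of relaxation for this purpose from [12]. Those results do not exclude local minimizers. That stability can select among minimizers is familiar for gradient methods [14]. Our second moment argument is in the spirit of [15]. We know of no earlier threshold, or lower bound over a class of shrinkages, for the property studied here.

## 2. STABLE FIXED POINTS AND THE MEASUREMENT THRESHOLD

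Throughout, a *shrinkage function* $s$ vanishes on $[0,\lambda]$ for some $\lambda>0$. On $(\lambda,\infty)$ it is $C^1$, with $0<s(x)\le x$ and $s'>0$. Its *bias* is $b(x)=x-s(x)$ for $x\ge\lambda$.

We call $s$ a *concave shrinkage* if it is continuous and $b$ is convex and nonincreasing. Such an $s$ satisfies both parts of [1, Thm. 1]. It therefore induces a penalty $G(\mathbf w)=\sum_i g(w_i)$, where $g(0)=0$ and $\lambda g'(s(x))=b(x)$ for $x>\lambda$.

A fixed point $\mathbf z$ is *regular* if no $|z_i|$ equals $\lambda$, so that $F$ is $C^1$ near $\mathbf z$. A regular fixed point is:

- *unstable* if $DF(\mathbf z)$ has an eigenvalue of modulus greater than one;
- *stable* if orbits starting close enough to $\mathbf z$ remain in any prescribed neighborhood of it and satisfy $\mathbf w^t\to S(\mathbf z)$.

These properties exclude each other, by Lemma 2. We say that $s$ *isolates* $\mathbf x_0$ if $\mathbf x_0=S(\mathbf z)$ for some stable fixed point, and every spurious fixed point in $\mathbb R^n$ is regular and unstable. Nonregular fixed points with $S(\mathbf z)=\mathbf x_0$ play no part in this definition.

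Our standing assumptions are as follows. The matrix $A$ has independent $N(0,1)$ entries. The deterministic signal $\mathbf x_0$ has support $T$ of size $k$, and its nonzero magnitudes lie in $[1,K]$ with $K$ fixed. We call it *flat* if they all equal 1. As $n\to\infty$,

$$k/\log n\to\infty,\qquad k\le m=n^{o(1)}.\tag{4}$$

"With high probability" means with probability tending to one.

**Theorem 1.** *Assume (4), and fix $\eta\in(0,1)$.*

*(a) Fix $\omega\in(0,2)$. If $m\ge k+(1+\eta)\sqrt{8k\log n}$, then with high probability the concave shrinkage $s_*$ of (6) isolates $\mathbf x_0$.*

*(b) If $m\le k+(1-\eta)\sqrt{8k\log n}$ and $\mathbf x_0$ is flat, then with high probability the following holds simultaneously for all concave shrinkages and all $\omega\in(0,2)$. If $\mathbf x_0=S(\mathbf z)$ for a regular fixed point that is not unstable, then there is a stable spurious fixed point. In particular, no concave shrinkage isolates $\mathbf x_0$.*

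**Corollary 1.** *In the setting of Thm. 1(a), the following hold with high probability.*

*(a) If $\omega\ne1$, then for almost every $\mathbf z^0$ the sequence $\mathbf w^t$ either converges to $\mathbf x_0$ or does not converge. For every $\omega$ and $\mathbf z^0$, the same holds almost surely if independent errors, having densities and tending to zero, are added to the steps of (2).*

*(b) If $m=o(k\log n)$, then $\mathbf x_0$ does not solve (1), and each solution of (1) comes from an unstable fixed point.*

The proofs are in the Appendix. The constant 8 comes from comparing two singular values. The columns indexed by $T$ have squared least singular value about $(m-k)^2/(4k)$. A spurious solution uses at least $m$ columns, and for the best choice of $m$ columns the corresponding value is about $2\log n$. The slope of $s$ can separate the two when the first is larger. The main work in part (b) is to find nearly optimally conditioned columns that also carry a fixed point.

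### 2.1. Examples

Soft thresholding is a concave shrinkage. So are the $p$-shrinkages $s_p$ for $p<1$. Above the threshold, they and the smooth hard thresholding of [1] are given by

$$s_p(x)=x-\lambda^{2-p}x^{p-1},\qquad s_{\rm SH}(x)=x\exp\{-\alpha/(e^{x-\lambda}-1)^2\},\tag{5}$$

where $\alpha>0$. The function $s_{\rm SH}$ is not a concave shrinkage, and is treated in Sec. 3.

Our new example has $\lambda=1/2$. Put $\tau=(2-\omega)(2+\eta)(\log n)/n$, and for $x\ge1/2$ let

$$s_*(x)=x-a(2x)^{-n}-\frac{2\tau n^{3/4}}{\sqrt{1+xn^{-3/4}}},\tag{6}$$

where $a=1/2-o(1)$ is chosen so that $s_*(1/2)=0$. This function does not depend on $k$, $m$ or $K$. It tends pointwise to hard thresholding as $n\to\infty$, but its slope is $1+(1+o(1))\tau$ throughout $[1,\sqrt n]$.

## 3. LOWER BOUNDS FOR EARLIER SHRINKAGES

The construction behind Thm. 1(b) gives stronger bounds for (5).

**Theorem 2.** *Assume (4), let $\mathbf x_0$ be flat, and fix $\omega\in(0,2)$. Each of the following holds with high probability.*

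*(a) For fixed $p\in[0,1)$ and $m\le k+\frac12k^{1-p/4}(\log n)^{p/4}$, no choice of $\lambda$ makes $s_p$ isolate $\mathbf x_0$.*

*(b) For fixed $p<0$ and any $m$ allowed by (4), no choice of $\lambda$ makes $s_p$ isolate $\mathbf x_0$.*

*(c) For fixed $\alpha,\lambda$ and any $m$ allowed by (4), both $s_{\rm SH}$ and hard thresholding have stable spurious fixed points.*

It was conjectured in [1] that hard thresholding performs poorly because it is discontinuous. For the property studied here, smoothing the jump is not enough. Both $s_{\rm SH}$ and $s_*$ are continuous approximations of hard thresholding, but only $s_*$ keeps enough excess slope far above the threshold.

## 4. CONCLUSIONS

For Gaussian measurements in the regime (4), the best concave shrinkage isolates a flat signal at $k+(1+o(1))\sqrt{8k\log n}$ measurements. An explicit shrinkage attains this for all signals of bounded dynamic range. At that sampling level, the global minimizer of its penalty is an unstable limit, so global minimality does not determine what ADMM can return.

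We have not shown that the iteration reaches $\mathbf x_0$ from a standard starting point, and it may cycle or wander. Radial Fourier sampling with a gradient penalty, as used in [1], is also outside our results.

## 5. APPENDIX

We write $\mathbf a_j$ for the columns of $A$, $A_\Omega$ for a column submatrix, and $\sigma_T=\sigma_{\min}(A_T)$. Unmarked norms are Euclidean or spectral.

### 5.1. Linearization

Let $A$ have rank $m\le n/2$. At a regular fixed point $\mathbf z$, put $\Omega=\{i:|z_i|>\lambda\}$ and $q=|\Omega|$, and define

$$H=P_{\Omega\Omega},\qquad E=\operatorname{diag}\big(1-1/s'(|z_i|)\big)_{i\in\Omega},\qquad c=1-\omega/2.$$

Then $0\preceq H\preceq I$ and $E\prec I$.

**Lemma 1.**

*(i) If $H$ is singular and $E\succ0$, then $\mathbf z$ is unstable.*

*(ii) If $H\succ0$, $E\prec2cH$ and $E\prec cI$, then $\mathbf z$ is stable.*

*(iii) If $H\succ0$, $E\succeq\varepsilon I$ with $\varepsilon>0$, and $\mathbf z$ is not unstable, then*

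$$\|H^{-1}\|^{1/2}\le\sqrt{2c/\varepsilon}+4q.\tag{7}$$

*Proof.* Let $D=DS(\mathbf z)$, a diagonal matrix equal to $(I-E)^{-1}$ on $\Omega$ and zero elsewhere. Then $DF=I-\omega N$, with $N=Q+(P-Q)D$. For $\theta\ne0,1$, factoring out $\theta I-Q$ gives

$$\det(\theta I-N)=\frac{\theta^m(\theta-1)^{n-m}}{\det(I-E)}\det\Big(I-E-\frac H\theta-\frac{I-H}{1-\theta}\Big).$$

With $\Phi(\kappa)=\kappa^2H+\kappa E+I-H$, this becomes

$$\det(\theta I-N)=\frac{\theta^{m+q}(\theta-1)^{n-m-q}}{\det(I-E)}\det\Phi(1/\theta-1).\tag{8}$$

Note that $\Phi(-1)=I-E\succ0$. In case (i), the quadratic form of $\Phi(\kappa)$ is negative on $\ker H$ for very negative $\kappa$. Hence $\det\Phi$ has a root $\kappa<-1$, and $DF$ has the eigenvalue $1-\omega/(1+\kappa)>1$.

Now let $H\succ0$, so that $q\le m$. By (8), the spectrum of $DF$ consists of 1 with multiplicity $m-q$, copies of $1-\omega$, and $1-\omega/(1+\kappa)$ for the $2q$ roots $\kappa$ of $\det\Phi$. An eigenvalue of the last kind lies inside, on, or outside the unit circle according as $\operatorname{Re}\kappa+c$ is positive, zero, or negative. Each root satisfies

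$$h\kappa^2+e\kappa+1-h=0,\qquad h=\boldsymbol\xi^*H\boldsymbol\xi\in(0,1],\quad e=\boldsymbol\xi^*E\boldsymbol\xi,\tag{9}$$

for a unit vector $\boldsymbol\xi\in\ker\Phi(\kappa)$.

In case (ii), the number $v=\kappa+c$ solves

$$hv^2-(2ch-e)v+[1-(1-c^2)h-ce]=0.$$

Here $2ch-e>0$, and the bracket is at least $c(c-e)>0$. Thus $\operatorname{Re}v>0$.

The space $V=\{\mathbf v\in\operatorname{ran}A^T:\mathbf v_\Omega=0\}$ has dimension $m-q$. Near $\mathbf z$, translation along $V$ leaves $S$ unchanged and commutes with $F$. So $F$ induces a local map on $\mathbb R^n/V$ whose derivative has spectral radius below one. This map contracts in a suitable norm. The step lengths of (2) are bounded by a constant times the distance to $\mathbf z+V$, so they decay geometrically. This proves stability.

In case (iii), every root has $\operatorname{Re}\kappa\ge-c$. By (9), real roots lie in $[-c,0]$. A nonreal root has $e/(2h)\le c$, and hence $|\kappa|^2=(1-h)/h\le2c/\varepsilon$. All roots therefore have modulus at most $\sqrt{2c/\varepsilon}$. They are the eigenvalues of

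$$X=\begin{pmatrix}0&B\\-B&-C\end{pmatrix},\qquad B=(H^{-1}-I)^{1/2},\quad C=H^{-1/2}EH^{-1/2}\succeq0.$$

Summing them gives $\operatorname{tr}C\le2cq$.

We bound the departure of $X$ from normality (cf. [19]). Let $Y$ be the strictly triangular part of a Schur form of $X$. Then $2\|Y\|_F^2\le\|X+X^*\|_F^2=4\|C\|_F^2$, so $\|Y\|\le\sqrt2\operatorname{tr}C\le3q$. Hence $\|B\|\le\|X\|\le\sqrt{2c/\varepsilon}+3q$. Since $\|H^{-1}\|^{1/2}\le1+\|B\|$, (7) follows. □

**Lemma 2.** *An unstable fixed point has a compact neighborhood $U$ with the following property. For any sequence $\mathbf e^t$, the set of starting points whose orbit under $\mathbf z^{t+1}=F(\mathbf z^t)+\mathbf e^t$ stays in $U$ is null.*

*Proof.* Split $\mathbb R^n=V_+\oplus V_-$ according to whether the eigenvalues of $DF$ have modulus greater than one. Choose norms in which $DF$ expands $V_+$ by at least $a_+$ and $V_-$ by at most $a_-$, with $a_+>a_->1$.

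On a small convex $U$, the derivative of $F$ is nearly constant. So if the difference $\mathbf d\neq0$ of two orbits in $U$ has $\|\mathbf d_+\|\ge\|\mathbf d_-\|$, this inequality persists and $\|\mathbf d_+\|$ grows geometrically, which is impossible. The set in question is thus closed and meets each translate of $V_+$ at most once. Fubini's theorem finishes the proof. □

### 5.2. Gaussian estimates

We use four facts about a $d\times q$ standard Gaussian matrix $\Gamma$ with $d\ge q$, and its Gram matrix $W=\Gamma^T\Gamma$.

- Its singular values lie within $\sqrt q+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [16].
- The density of $W$ on positive definite matrices is proportional to $(\det W)^{(d-q-1)/2}e^{-\operatorname{tr}W/2}$ [17].
- For fixed $\mathbf v\ne0$, $\mathbf v^TW^{-1}\mathbf v$ has the law of $\|\mathbf v\|^2/\chi^2_{d-q+1}$ [17].
- Its singular values are distributed as those of the upper bidiagonal matrix with independent entries $\chi_d,\dots,\chi_{d-q+1}$ on the diagonal and $\chi_{q-1},\dots,\chi_1$ above it [18].

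**Lemma 3.** *Under (4), the following hold with high probability.*

*(i) $P_{\Omega\Omega}=(1+o(1))A_\Omega^TA_\Omega/n$ as quadratic forms, uniformly in $\Omega$. Also $\max_j\|\mathbf a_j\|\le2\sqrt m$ and $\|\mathbf y\|=(1+o(1))\sqrt m\|\mathbf x_0\|$.*

*(ii) $\sigma_{\min}(A_\Omega)^2\le2\log n$ whenever $|\Omega|=m$.*

*(iii) $\sigma_T\ge\sqrt m-\sqrt k-o(\sqrt{\log n})$. If $m\le2k$, then also $\sigma_T\le(1+o(1))\frac{m-k}{2\sqrt k}+o(\sqrt{\log n})$.*

*(iv) $\|A^T\boldsymbol\nu\|_\infty\ge\frac12\sqrt{\log n}\,\|\boldsymbol\nu\|$ for all $\boldsymbol\nu$.*

*(v) $\|A^T\mathbf y\|_\infty\le2\|\mathbf y\|\sqrt{(m/k)\log n}$.*

*Proof.* Part (i) and the first bound in (iii) follow from the first fact, since $P=A^T(AA^T)^{-1}A$ and $m\gg\log n$.

For (ii), the Gram matrix of $m-1$ columns has density proportional to $e^{-\operatorname{tr}W/2}$. By translation, $\Pr(W\succeq2\log n\cdot I)=n^{-(m-1)}$. A union bound over all such sets of columns gives at most $1/(m-1)!$. Adding an $m$th column cannot increase the least singular value.

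For the second bound in (iii), let $\ell=\lfloor k/\sqrt{\log n}\rfloor$. Apply the bidiagonal matrix to the unit vector with entries $(-1)^i/\sqrt\ell$ for $i\le\ell$, and zero otherwise. Row $i<\ell$ gives $\pm(\chi_{m-i+1}-\chi_{k-i})/\sqrt\ell$, row $\ell$ gives $\pm\chi_{m-\ell+1}/\sqrt\ell$, and later rows vanish. Since $\mathbb E(\chi_d-\sqrt d)^2\le2$, the image has norm at most

$$\frac{m-k+1}{2\sqrt{k-\ell}}+O_P\big((\log n)^{1/4}\big).$$

For (iv), a fixed unit vector has $\|A^T\boldsymbol\nu\|_\infty<\sqrt{\log n}$ with probability at most $\exp(-n^{1/2-o(1)})$. Take a union bound over a $1/m$-net of the sphere with at most $(3m)^m$ points, and use $\|\mathbf a_j\|\le2\sqrt m$.

For (v), condition on $\mathbf y$. Then $\mathbf a_j^T\mathbf y/\|\mathbf y\|$ is Gaussian with variance at most 1 and mean $x_{0,j}\|\mathbf y\|/\|\mathbf x_0\|^2=O(\sqrt{m/k})$. A union bound gives the claim. □

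**Lemma 4.** *Let $m>k$ and $s=s_*$. Almost surely, every feasible $\mathbf w\ne\mathbf x_0$ has at least $m$ nonzero entries, and every spurious fixed point is regular.*

*Proof.* Almost surely, any $m$ columns are independent. Let $|\Omega|=m-1$. If $T\subseteq\Omega$, the only feasible vector supported in $\Omega$ is $\mathbf x_0$. Otherwise $\mathbf y\notin\operatorname{ran}A_\Omega$ almost surely. This proves the first claim.

For the second, fix a support $\Omega$ of size $q\ge m$, an index $j\notin\Omega$, a value $z_j=\pm\lambda$, and the signs of $\mathbf z_\Omega$. Put $J=\Omega\cup\{j\}$. The vector $\mathbf z_\Omega$ ranges over an open box, and it determines $\mathbf h=S(\mathbf z)-\mathbf x_0$ and $\mathbf u_J=(\mathbf z-S(\mathbf z))_J\neq0$ analytically. We must show that the matrices $A$ for which

$$A\mathbf h=0,\qquad A_J^T\boldsymbol\nu=\mathbf u_J\tag{10}$$

holds for some $\mathbf z_\Omega$ and $\boldsymbol\nu\ne0$ form a null set.

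If $T\not\subseteq J$, then $\mathbf h$ has a nonzero entry outside $J$, so (10) consists of $m+q+1$ independent linear equations on $A$. The solutions $(\mathbf z_\Omega,\boldsymbol\nu,A)$ form a manifold of dimension $mn-1$, whose projection to the space of matrices is null.

If $T\subseteq J$, choose $i\in\Omega\setminus T$ and drop the equation $\mathbf a_i^T\boldsymbol\nu=u_i$. As $h_i\ne0$, the remaining equations are independent. They define an affine bundle of dimension $mn$ over the pairs $(\mathbf z_\Omega,\boldsymbol\nu)$. The full system (10) forces $\mathbf h_J^T\mathbf u_J=0$. This analytic equation on $\mathbf z_\Omega$ is nontrivial, because $z_i$ enters only through the term $s(|z_i|)b(|z_i|)$, which is positive and tends to zero as $|z_i|\downarrow\lambda$. So the solutions of (10) are null in the bundle, and their projection is null too. □

### 5.3. The upper bound

*Proof of Theorem 1(a).* We work on the events of Lemmas 3 and 4.

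First we construct a stable fixed point for $\mathbf x_0$. On $T$, let $z_i$ be the preimage of $x_{0,i}$ under the shrinkage, and put $u_i=z_i-x_{0,i}$. Since $|z_i|\ge1$, we have $|u_i|\le b(1)=n^{-1/4+o(1)}$ and $E\preceq|b'(1)|I=(1+o(1))\tau I$. Lemma 3(iii) gives $\sigma_T^2\ge(2+4\eta)\log n$ for large $n$.

Let $\boldsymbol\nu=A_T(A_T^TA_T)^{-1}\mathbf u_T$, and set $z_j=\mathbf a_j^T\boldsymbol\nu$ off $T$. Then $|z_j|\le2\sqrt{mk}\,b(1)/\sigma_T<1/2$, so $\mathbf z$ is a regular fixed point by (3). Moreover,

$$2cH\succeq(2-\omega)(2+4\eta-o(1))\frac{\log n}{n}I\succ E,$$

and $E\prec cI$. By Lemma 1(ii), $\mathbf z$ is stable.

Now let $\mathbf z$ be any spurious fixed point, with $\mathbf w=S(\mathbf z)$ and $\mathbf u=\mathbf z-\mathbf w$. By Lemma 4, it is regular and $q\ge m$. If $q>m$, then $H$ is singular and Lemma 1(i) applies.

Suppose $q=m$. By (3), $\mathbf u$ is orthogonal to $\mathbf w-\mathbf x_0$. Since $\|\mathbf u\|_\infty\le1/2$,

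$$\sum_{i\in\Omega}s(|z_i|)\,b(|z_i|)=\mathbf u^T\mathbf x_0\le Kk/2.\tag{11}$$

For $x\ge\sqrt n$, (6) gives

$$s(x)b(x)\ge\frac{\tau n^{3/4}x}{\sqrt{1+xn^{-3/4}}}\ge\tfrac12\tau n^{5/4}\gg k.$$

Hence every $|z_i|<\sqrt n$, and so $E\succeq(1-o(1))\tau I$. If $\mathbf z$ were not unstable, (7) and $m=n^{o(1)}$ would give

$$\|H^{-1}\|\le\frac{(1+o(1))\,n}{(2+\eta)\log n}.$$

But Lemma 3(i, ii) gives $\|H^{-1}\|\ge(1-o(1))n/(2\log n)$, a contradiction. □

*Proof of Corollary 1.* (a) Suppose $\mathbf w^t\to\mathbf w\ne\mathbf x_0$, possibly in the presence of errors tending to zero. We first show that $\mathbf z^t$ converges.

The sequence $\mathbf u^t=\mathbf z^t-\mathbf w^t$ is bounded, and hence so is $\mathbf z^t$. The increments of $P\mathbf z^t$ tend to $-\omega P(\mathbf w-\mathbf x_0)$, which must therefore vanish. So $\mathbf w$ is feasible, and its support $\Omega$ has at least $m$ elements. Next, $Q\mathbf z^{t+1}=(1-\omega)Q\mathbf z^t+\omega Q\mathbf w^t+o(1)$ implies $Q\mathbf u^t\to0$. Also $\mathbf u^t_\Omega$ converges, by continuity of $s^{-1}$. The map $\mathbf u\mapsto(Q\mathbf u,\mathbf u_\Omega)$ is injective because $A_\Omega$ has rank $m$. Thus $\mathbf z^t$ converges to a spurious fixed point.

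The spurious fixed points are covered by the interiors of countably many neighborhoods from Lemma 2, and the orbit eventually stays in one of them. With random errors, each $\mathbf z^t$ with $t\ge1$ has a density and is independent of later errors. So this event has probability zero.

Without errors, it suffices to show that preimages of null sets under $F$ are null. On each open box cut out by the hyperplanes $z_i=\pm\lambda$, $\det DF$ is a polynomial in the nonzero slopes $s'(|z_i|)$. Its constant term is $(1-\omega)^{n-m}\ne0$. As $s'$ is analytic and strictly decreasing, $\det DF\ne0$ almost everywhere. Thus $F$ is a local diffeomorphism on an open set of full measure, which gives the claim.

(b) By Lemma 3(iv) and linear programming duality, some feasible $\mathbf w$ has $\|\mathbf w\|_1\le2\|\mathbf y\|/\sqrt{\log n}=o(k)$. For $w>0$ we have $1-2w\le g'(w)\le1$ and $g'(w)>0$. Hence $G(\mathbf w)=o(k)$, while $G(\mathbf x_0)\ge k/4$.

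Problem (1) has a solution, since $g$ is unbounded. By the construction in [1], $\lambda G+\frac12\|\cdot\|^2$ is convex with subdifferential $S^{-1}$, so the first-order condition for (1) is (3). Each solution therefore comes from a spurious fixed point, which is unstable. □

### 5.4. The lower bounds

We look for $m$ columns that form a well-conditioned simplex, centered on the ray through $\mathbf y$ and perpendicular to it.

**Lemma 5.** *Assume (4), fix $\eta\in(0,1)$, and let $\mu=(2-\eta)\log n$. Let $\mathbf e$ be a unit vector, $\rho\in(0,1]$, and $\zeta\le1/3$ with $\zeta=n^{-o(1)}$. With high probability, uniformly in $\mathbf e$ and $\rho$, some $m$ of $n-k$ independent standard Gaussian vectors in $\mathbb R^m$ form a matrix within $4\zeta\sqrt m$ of a matrix $A^\circ$ satisfying*

$$A^\circ\mathbf 1=\rho m\,\mathbf e,\qquad (A^\circ)^T\mathbf e=\rho\mathbf 1,\qquad\sigma_{\min}(A^\circ)^2\ge\min\{\mu,\rho^2m\}.\tag{12}$$

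*Proof.* We construct a random matrix of this kind, bound the densities of its sets of columns, and then use a second moment. All densities are relative to the standard Gaussian law.

Take $\mathbf e$ to be the first coordinate vector, and let $d=m-1$. Let $W$ be the Gram matrix of a $d\times d$ standard Gaussian matrix, and let $O$ be an independent Haar orthogonal matrix. Let the columns of $U\in\mathbb R^{m\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Define

$$M=O(W+\mu I)^{1/2},\qquad A^\circ=\begin{pmatrix}\rho\mathbf 1^T\\MU^T\end{pmatrix}.$$

Then (12) holds, and the law of $M$ is orthogonally invariant on both sides.

Let $q\le d-1$. The Gram matrix of the first $q$ columns $M_q$ of $M$ is a Wishart matrix shifted by $\mu I$. The exponent $(d-q-1)/2$ in the Wishart density is nonnegative, so the shift multiplies that density by at most $e^{\mu q/2}$. By left invariance, $M_q$ has density at most $e^{\mu q/2}$.

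By right invariance, any $q$ columns of $MU^T$ have the law of $M_q\Sigma^{1/2}$, where $\Sigma=I_q-\mathbf 1\mathbf 1^T/m\preceq I_q$. Their density is thus at most

$$e^{\mu q/2}(\det\Sigma)^{-d/2}=e^{\mu q/2}(1-q/m)^{-d/2}\le\big(e^{\mu/2}\sqrt m\big)^q.\tag{13}$$

The last step uses the convexity of $q\mapsto-\log(1-q/m)$ on $[0,d]$.

Next we smooth the law. Put $\hat A=\sqrt{1-\zeta^2}A^\circ+\zeta\Gamma$, with $\Gamma$ an independent standard Gaussian matrix. This operation preserves the Gaussian law, and hence preserves (13). Applied to a fixed vector $\mathbf v\in\mathbb R^r$, it gives a density at most

$$\zeta^{-r}e^{\|\mathbf v\|^2/2},\tag{14}$$

as one sees by completing the square.

The event $\mathcal G=\{\|M\|,\|\Gamma\|\le3\sqrt m\}$ has probability $1-o(1)$, since $\mu=o(m)$. On it, $\|\hat A-A^\circ\|\le4\zeta\sqrt m$. Let $L$ be the density of the measure $\Pr(\hat A\in\cdot\,,\ \mathcal G)$. We may take $L$ to vanish on matrices without the property in the lemma. Let $L_I$ be its marginal on a set $I$ of columns.

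For $|I|\le m-2$, apply (14) to the first row and (13) to the other rows. This gives $L_I\le(2e^{\mu/2}\sqrt m/\zeta)^{|I|}$. For larger $I$, apply (14) also to the one or two extra columns. Each has squared norm at most $10m$ on $\mathcal G$, so the extra factor is at most $(e^5/\zeta)^{2m}$. In all cases,

$$L_I\le\Lambda^{|I|},\qquad\Lambda=e^{\mu/2}n^{o(1)}=n^{1-\eta/2+o(1)}.\tag{15}$$

Finally, form $m$ disjoint groups of $n'=\lfloor(n-k)/m\rfloor$ of the given vectors. Let $Z$ be the average of $L$ over all matrices whose $i$th column comes from group $i$. Then $\mathbb EZ=\Pr(\mathcal G)\to1$. Two random selections agree exactly on $I$ with probability at most $(n')^{-|I|}$. In that case the product of their values has expectation $\mathbb EL_I^2\le\Lambda^{|I|}$. Hence

$$\mathbb EZ^2\le(1+\Lambda/n')^m\to1,$$

and $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

**Lemma 6.** *Assume (4), let $\mathbf x_0$ be flat, fix $\eta\in(0,1)$, and let $1\le R=n^{o(1)}$ be deterministic. For a shrinkage function with $\lambda<R$, put*

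$$\beta=\max_{[R,4R]}\big(b+R|b'|\big),\qquad\gamma=\max_{[R,4R]}|b'|.$$

*With high probability, there is a stable spurious fixed point for every such function and every $\omega\in(0,2)$ satisfying*

$$5\beta R\,\frac mk\sqrt{\log n}\le\lambda,\qquad n\gamma\le(2-\omega)(1-\eta)\min\Big\{2\log n,\frac k{4R^2}\Big\}.\tag{16}$$

*Proof.* Condition on $\mathbf y$, and apply Lemma 5 to the columns outside $T$, with

$$\mathbf e=\frac{\mathbf y}{\|\mathbf y\|},\qquad\rho=\frac{\|\mathbf y\|}{2Rm}=\frac{1+o(1)}{2R}\sqrt{\frac km},\qquad\zeta=(mR)^{-5}.$$

We obtain $\Omega$, disjoint from $T$, with $A_\Omega=A^\circ+\Delta$ and $\|\Delta\|\le4\zeta\sqrt m$. Neither this event nor that of Lemma 3 depends on $s$ or $\omega$. By (12),

$$\sigma_{\min}(A_\Omega)^2\ge(1-\eta/2-o(1))\min\{2\log n,\ k/(4R^2)\}.\tag{17}$$

In particular, $\|A_\Omega^{-1}\|\le R$.

Let $\mathbf w_\Omega=A_\Omega^{-1}\mathbf y$. Since $\mathbf y=A^\circ(2R\mathbf 1)$, we have $\|\mathbf w_\Omega-2R\mathbf 1\|\le8\zeta mR^2=o(1)$. Conditions (16) give $\beta<1$ and $\gamma<1/2$. So there are $z_i,\bar z\in(R,4R)$ with $s(z_i)=w_i$ and $s(\bar z)=2R$. Put $u_i=b(z_i)$ and $\bar u=b(\bar z)$. Then

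$$\|\mathbf u_\Omega-\bar u\mathbf 1\|\le2\gamma\|\mathbf w_\Omega-2R\mathbf 1\|\le16\beta\zeta mR.$$

Let $\boldsymbol\nu=A_\Omega^{-T}\mathbf u_\Omega$. By (12),

$$\boldsymbol\nu-\frac{\bar u}\rho\mathbf e=A_\Omega^{-T}\Big(\mathbf u_\Omega-\bar u\mathbf 1-\frac{\bar u}\rho\Delta^T\mathbf e\Big),$$

which has norm $O(\beta\zeta mR^2)$. Lemma 3(i, v) now gives

$$\|A^T\boldsymbol\nu\|_\infty\le(4+o(1))\,\beta R\,\frac mk\sqrt{\log n}<\lambda.$$

Setting $z_j=\mathbf a_j^T\boldsymbol\nu$ off $\Omega$ therefore yields a regular fixed point. It is spurious because $\Omega\cap T=\emptyset$. Here $E\preceq\gamma I$. By (16), (17) and Lemma 3(i), we have $\gamma I\prec2cH$ and $\gamma<c$. Lemma 1(ii) shows that the fixed point is stable. □

We record one more consequence of Lemma 1. Let $\mathbf x_0$ be flat, let $s$ be a concave shrinkage, and put $x_1=s^{-1}(1)$. Suppose $\mathbf x_0$ comes from a regular fixed point that is not unstable. There $E=\varepsilon I$, with $|b'(x_1)|=\varepsilon/(1-\varepsilon)$. Also $\|H^{-1}\|^{1/2}=(1+o(1))\sqrt n/\sigma_T\gg k$. So (7) gives, uniformly in $s$ and $\omega$,

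$$n|b'(x_1)|\le(2-\omega)(1+o(1))\,\sigma_T^2.\tag{18}$$

This also holds trivially if $\varepsilon=0$.

*Proof of Theorem 1(b).* Suppose $\mathbf x_0$ comes from such a fixed point. We verify (16) with $R=4$. Lemma 3(iii) and (18) give, for large $n$,

$$n|b'(x_1)|\le(2-\omega)(1-\eta)\,2\log n.\tag{19}$$

The multiplier in (3) has $\|A^T\boldsymbol\nu\|_\infty\le\lambda$, so Lemma 3(iv) gives $\|\boldsymbol\nu\|\le2\lambda/\sqrt{\log n}$. On the other hand, $A_T^T\boldsymbol\nu=b(x_1)\mathbf v$, where $\mathbf v$ is the sign vector of $\mathbf x_0$ on $T$. Thus

$$\|\boldsymbol\nu\|^2\ge b(x_1)^2\,\mathbf v^T(A_T^TA_T)^{-1}\mathbf v.$$

The last factor does not depend on $s$. It has the law of $k/\chi^2_{m-k+1}$, which tends to infinity in probability. Hence, with high probability, $b(x_1)=o(\lambda/\sqrt{\log n})$ uniformly in $s$.

Since $\lambda<x_1=1+b(x_1)$, it follows that $\lambda<x_1\le2$. Convexity gives $|b'(4)|\le b(2)/2$, so $\beta\le3b(x_1)$, and the first condition of (16) holds. Convexity also gives $\gamma\le|b'(x_1)|$. The second condition then follows from (19) and $k\gg\log n$. Lemma 6 completes the proof. □

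*Proof of Theorem 2.* For (a) and (b), suppose that $s_p$ makes $\mathbf x_0$ stable. By (18) and $\sigma_T\le2\sqrt m$,

$$(1-p)(\lambda/x_1)^{2-p}=|b'(x_1)|=O(m/n).$$

As $1=x_1(1-(\lambda/x_1)^{2-p})$, we get $x_1\to1$ and $\lambda^{2-p}=O(m/n)$. For any $1\le R=n^{o(1)}$, we therefore have $\lambda<R$, and

$$\beta R/\lambda\le(2-p)\lambda^{1-p}R^p$$

is at most a fixed negative power of $n$. So the first condition of (16) holds. We check the second with $\eta=1/2$, using $\gamma=(x_1/R)^{2-p}|b'(x_1)|$.

In (a), take $R=\sqrt{k/\log n}$. Lemma 3(iii) gives $\sigma_T\le(\frac14+o(1))R^{1-p/2}\sqrt{\log n}$. By (18), $n\gamma\le(2-\omega)(\frac1{16}+o(1))\log n$, while (16) allows $(2-\omega)\frac18\log n$.

In (b), take $R=m^{1+1/|p|}$. Then $n\gamma=O(mR^{p-2})=o(R^{-2})$, which suffices.

In (c), take $R=m$. For $s_{\rm SH}$ with fixed parameters, $b(x)$ and $b'(x)$ are $O(e^{-x})$ as $x\to\infty$. For hard thresholding, they vanish above $\lambda$. Since $m\gg\log n$, both conditions of (16) hold.

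In each case, Lemma 6 supplies a stable spurious fixed point. □

## 6. REFERENCES

[1] R. Chartrand, "Shrinkage mappings and their induced penalty functions," in *IEEE Int. Conf. Acoust. Speech Signal Process.*, 2014.

[2] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 2016.

[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[5] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511.

[6] R. Hesse, D. R. Luke, and P. Neumann, "Alternating projections and Douglas–Rachford for sparse affine feasibility," arXiv:1307.2009.

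[7] L. Demanet and X. Zhang, "Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit," *Math. Comp.*, vol. 85, 2016.

[8] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and ADMM," arXiv:1606.02116.

[9] A. Calcan, J. Collard, A. De Marchi, and S. B. Lindstrom, "Resolvent Moreau identities without monotonicity: theory and applications to Gabay duality, Douglas–Rachford and ADMM," arXiv:2605.18158.

[10] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

[11] Y. Liu and W. Yin, "An envelope for Davis–Yin splitting and strict saddle point avoidance," arXiv:1804.08739.

[12] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," arXiv:1912.07146.

[13] F. Atenas, "Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences," arXiv:2512.20433.

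[14] L. Wu, C. Ma, and W. E, "How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective," in *Adv. Neural Inf. Process. Syst.*, 2018.

[15] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. New York: Wiley, 1982.

[18] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, vol. 13, 1985.

[19] P. Henrici, "Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices," *Numer. Math.*, vol. 4, 1962.
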